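# The Least Distortion of Quantized Frame Expansions with Erasures

Claude

*Autonomous unpublished manuscript*

A vector in $\mathbb R^N$ is expanded in a frame of $M=rN$ unit vectors. Each coefficient is quantized uniformly, with a common step $\Delta$ and its own offset, and $e$ coefficients are lost. This paper minimizes the mean-squared error over all frames, offsets, and decoders, with no model for the quantization noise, in the limit of a source spread uniformly over a large cube. Fix $N\ge2$, let $r$ be an integer, and let $e$ be at most a small fraction of $M$ that depends on $N$. In units of $\Delta^2/(12r^2)$, the least error averaged over erasure patterns is exactly
$$1+\frac{6e(M+1)}{(M-e+1)(M-e+2)}.$$
Only a repeated orthonormal basis with evenly staggered quantizers attains it. The same design minimizes the worst-case error, with value $1+e(e+1)(e+2)/M$, while $e$ is below a small multiple of $M^{1/4}$. From there on the least worst-case error is $1+\Theta((e/M)^{1/3})$, and above a large multiple of $M^{1/4}$ the staggered design is no longer optimal.

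## 1. INTRODUCTION

A quantized frame expansion spreads a vector over more coefficients than its dimension, so that a receiver can work with whichever coefficients arrive. Goyal, Kovačević, and Kelner [7] analyzed this scheme with linear reconstruction, treating quantization as white noise of variance $\sigma^2=\Delta^2/12$. They proved that among frames of $M=rN$ unit vectors in $\mathbb R^N$, the tight frames are best for no erasure and for one erasure. The mean-squared errors (MSE) per component are $\sigma^2/r$ and $(1+1/(M-N))\sigma^2/r$.

A decoder that uses the quantizer thresholds can do much better, with MSE of order $r^{-2}$. As observed in [7, Subsection 3.3.3], the results of this kind leave the constant undetermined, and so they do not say which frame to use. For that reason the design criterion in [7] is the linear one. Here we optimize the true distortion of the best decoder, in the presence of erasures.

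EXAMPLE 1.1. Let $N=2$ and $M=6$. Send each coordinate three times, with quantizer thresholds shifted by $0$, $\Delta/3$, and $2\Delta/3$. The frame is tight, and the six indices locate the source in a square of side $\Delta/3$. The MSE in units of $\sigma^2$ is as follows.

| Erasures | None | One | Two, average | Two, worst |
|---|---|---|---|---|
| Linear decoder, noise model | $1/3$ | $5/12$ | $17/30$ | $2/3$ |
| Best decoder | $1/9$ | $2/9$ | $19/45$ | $5/9$ |

We call such a design, with $r$ evenly shifted copies of an orthonormal basis, *staggered*. It looks like a poor defense against erasures, since $r$ losses can remove a whole coordinate. Nevertheless, for fixed $N\ge2$ and integer $r$, there is a $\delta=\delta(N)>0$ for which the following holds. The source is uniform on a cube whose side tends to infinity, and the table gives the best possible MSE in units of $\sigma^2/r^2$.

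| Criterion | Range | Best MSE |
|---|---|---|
| Average | $e\le\delta M$ | $1+\dfrac{6e(M+1)}{(M-e+1)(M-e+2)}$ |
| Worst case | $e\le\delta M^{1/4}$ | $1+\dfrac{e(e+1)(e+2)}{M}$ |
| Worst case | $\delta M^{1/4}\le e\le\delta M$ | $1+\Theta\big((e/M)^{1/3}\big)$ |

In the first two rows the staggered design is the only optimum. In the third, the right order is obtained by slightly tilting some of its vectors, and the implied constants depend on $N$. Thus losing a small fraction $q$ of the coefficients raises the least distortion by about $6q$ when the losses are random, and by order $q^{1/3}$ when they are adversarial.

The order $r^{-2}$ was shown to be a limit, in various settings, by Thao and Vetterli [14], Goyal, Vetterli, and Thao [8], and Rangan and Goyal [12]; see the survey [3]. Powell and Whitehouse [10] bounded the constant for random frames with independent uniform noise. Beferull-Lozano and Ortega [1] designed expansions with periodic cells, and Chataignon and Rini [4] optimized hyperplane quantizers numerically. The closest exact result is Goyal's [6], for $N=1$: random offsets are worse than evenly spaced ones by a factor that tends to 6. Staggering itself is an old device in multiple description coding [5]. Work on optimal frames for several erasures, such as [2, 9], concerns linear reconstruction.

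Section 2 sets up the problem and gives an inequality for a single quantization cell. Section 3 uses it to describe every encoder that is nearly optimal when nothing is lost. Section 4 shows that this structure forces the stated losses under erasures. The longer proofs are in the Appendix.

## 2. QUANTIZED EXPANSIONS AND THEIR CELLS

### 2.1. Encoders and Distortion

Fix $N\ge2$. The letters $C$ and $c$ denote positive constants that depend only on $N$.

An *encoder* consists of unit vectors $\varphi_1,\dots,\varphi_M$ spanning $\mathbb R^N$, offsets $\theta_k\in\mathbb R$, and a step $\Delta$. It sends the integers $\lfloor(\langle x,\varphi_k\rangle-\theta_k)/\Delta\rfloor$. Put $r=M/N$ and $\sigma^2=\Delta^2/12$. Unless stated otherwise, $r$ need not be an integer.

The $k$th quantizer determines the *family* of hyperplanes
$$H_{k,j}=\{x:\langle x,\varphi_k\rangle=\theta_k+j\Delta\},\qquad j\in\mathbb Z.$$
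Coinciding hyperplanes are counted with multiplicity. The encoder is *staggered* if $r$ is an integer and the hyperplanes form a cubic grid of side $\Delta/r$.

Suppose the families indexed by $E$ are erased. If the surviving vectors do not span $\mathbb R^N$, put $\mathrm{MSE}_E=\infty$. Otherwise the surviving hyperplanes cut space into polytopes of bounded diameter, the *$E$-cells*. Let $K_E(x)$ be the one containing $x$. A *cell* is a $\emptyset$-cell.

For a polytope $K$, let $\mathbb E_K$ denote the uniform average over $K$, and let $v(K)=\mathbb E_K\|x-z\|^2$, where $z$ is the centroid. The best decoder returns the centroid, so we define
$$\mathrm{MSE}_E=\frac{V_E}{N},\qquad V_E=\operatorname{av}\,v(K_E(x)),\qquad \operatorname{av}g=\lim_{L\to\infty}\frac1{(2L)^N}\int_{[-L,L]^N}g(x)\,dx. \tag{1}$$
The *density* of a set is the average of its indicator. Merging parts of a partition cannot decrease the integral of $v$, so $V_E$ increases with $E$.

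The arrangement seen from $x$ depends only on the *phases* $u_k=(\langle x,\varphi_k\rangle-\theta_k)/\Delta \bmod 1$. By Weyl's equidistribution theorem, the phase vector is equidistributed on a coset of a subtorus of $(\mathbb R/\mathbb Z)^M$. The phases of vectors that are linearly independent over $\mathbb Q$ are independent and uniform. This applies in particular to any two nonparallel vectors.

The limit defining $V_E$ exists because $v(K_E(x))$ is a bounded function of the phases, continuous where none is zero. All other averages are taken along a sequence of $L$ for which the finitely many that we need converge. Cells meeting the boundary of $[-L,L]^N$ do not affect these limits.

### 2.2. An Inequality for One Cell

A cell can have small variance only if its points tend to lie near many of its walls. To measure this, put
$$\ell(t)=2(1-t)_+^2,\qquad J(K)=v(K)+\sum_F\mathbb E_K\,\ell(d_F(x)).$$
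The sum is over the facets of $K$, and $d_F$ is the distance to the hyperplane containing $F$.

THEOREM 2.1. *In every dimension $N\ge1$, every convex polytope $K$ with nonempty interior satisfies $J(K)\ge N$. Equality holds exactly for cubes of side 2.*

*Proof.* See Appendix A.1. ■

The proof moves facets parallel to themselves, as in the classical proof of Minkowski's existence theorem [13], and applies induction to the facets. Induction over facets was used for a different moment inequality by Rademacher and Vempala [11].

LEMMA 2.2. *If $J(K_n)\to N$, then a subsequence of the $K_n$, after rigid motions, converges to $[-1,1]^N$. Its members have exactly $2N$ facets, and their facet hyperplanes converge to those of the cube.*

*Proof.* See Appendix A.2. ■

## 3. EXPANSIONS WITHOUT ERASURES

### 3.1. The Least MSE

In all proofs we rescale so that
$$\Delta=2r,\qquad\text{and hence}\qquad M/\Delta=N/2,\quad \sigma^2/r^2=1/3.$$

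THEOREM 3.1. *Every encoder satisfies $\mathrm{MSE}_\emptyset\ge\sigma^2/r^2$, with equality if and only if it is staggered.*

*Proof.* Let $w(x)=\sum_{k,j}\ell(\operatorname{dist}(x,H_{k,j}))$. Each family contributes $4/(3\Delta)$ to the average of $w$, so $\operatorname{av}w=2N/3$. For a cell $K$, define
$$D(K)=v(K)+\mathbb E_Kw-N\ \ge\ J(K)-N\ \ge\ 0.$$
Averaging over cells gives
$$\varepsilon:=V_\emptyset-\frac N3=\operatorname{av}D(K_\emptyset(x))\ge0. \tag{2}$$
A staggered encoder has $\varepsilon=0$. The converse is proved at the end of Subsection 3.2. ■

We call $\varepsilon$ the *excess*. An encoder might accept some excess in return for better protection against erasures. To decide when this pays, we need to bound its departure from a grid linearly in $\varepsilon$, uniformly in $M$.

### 3.2. Structure of Nearly Optimal Encoders

Put $\eta=1/(16N)$. There is a $\kappa=\kappa(N)>0$ such that every cell $K$ with $D(K)<\kappa$ has the following properties.

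(i) $K$ has exactly $2N$ facets, in $N$ opposite pairs. Facets from different pairs are not parallel. For each pair $F,F'$, we have $|d_F+d_{F'}-2|\le\eta$ on $K$.

(ii) $K$ contains a ball of radius $1-\eta$ and has diameter at most $3\sqrt N$. Each facet has a point at distance at least $1/2$ from all the other facet hyperplanes.

(iii) The facet hyperplanes have multiplicity one, and no other $H_{k,j}$ comes within distance $1/2$ of $K$.

Properties (i) and (ii) follow from Lemma 2.2. For (iii), suppose an additional hyperplane passes within $1/2$ of a point $p\in K$. Shrinking $K$ about $p$ by the factor $1/(12\sqrt N)$ gives a subset within $3/4$ of that hyperplane. Then $D(K)\ge(12\sqrt N)^{-N}/8$, which is excluded when $\kappa$ is small.

A cell is *good* if $D(K)<\kappa$ and its opposite facets are parallel. The other cells are *bad*, and $Z$ denotes their union.

Group the families into parallel *classes*, and orient each class. The thresholds of a class cut a circle of length $\Delta$ into *gaps*, possibly of length zero. There are $M$ gaps in all, one just above each family. A gap $g$ has a length $|g|$ and determines a periodic union of slabs $S_g$, of density $|g|/\Delta$. Call $g$ *regular* if $t_g:=|g|-2$ satisfies $|t_g|\le1/8$. For a regular gap, let $\beta_g$ be the fraction of $S_g$ covered by $Z$.

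THEOREM 3.2. *For every encoder, at most $CM\varepsilon$ gaps are irregular, and $Z$ has density at most $C\varepsilon$. Moreover, with sums over the regular gaps,*
$$\sum_g\beta_g\le CM\varepsilon,\qquad \sum_g t_g^2\le CM\varepsilon,\qquad \sum_g t_g\ge-CM\varepsilon. \tag{3}$$

*Proof.* See Appendix A.3. ■

We will often use the following formula. A parallelepiped $P$ with unit facet normals $n_i$ and widths $a_i$ has
$$v(P)=\frac1{12}\sum_{i=1}^N\|\tilde n_i\|^2a_i^2, \tag{4}$$
where $\{\tilde n_i\}$ is the dual basis. Here $\|\tilde n_i\|\ge1$, with equality for every $i$ only when the normals are orthonormal.

Now suppose $\varepsilon=0$. By Theorem 3.2, every gap has length 2. Each class therefore has $r$ evenly spaced families, and there are $N$ classes. By (4) they are orthogonal. This completes the proof of Theorem 3.1.

## 4. EXPANSIONS WITH ERASURES

In the lower bounds below, $1\le e\le\delta M$, where $\delta=\delta(N)\le1/(64N)$ is sufficiently small. In particular $2e+2\le r/2$. We write $q=e/M$.

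### 4.1. How Erasures Merge Cells

For $2\le n\le r/2$, an *$n$-run* $R$ is a sequence of $n$ consecutive regular gaps of one class. Its total length $|R|$ is less than $\Delta$. Hence its two *end* families and its $n-1$ *inner* families are distinct. Let $\mathcal R_n$ be the set of $n$-runs, and define
$$\Gamma(R)=\frac{|R|^3-\sum_{g\in R}|g|^3}{12\Delta},\qquad \Gamma^*(R)=\Gamma(R)\Big(1-\sum_{g\in R}\beta_g\Big).$$

In a hyperplane arrangement, each facet of a cell is a facet of exactly one other cell. If both cells are good, then by (iii) they share the $2N-2$ facet hyperplanes that are not parallel to their common facet.

A *column* over $R$ is a chain of $n$ good cells, one in each gap of $R$, in which consecutive cells share a facet. A column is thus a parallelepiped, determined by $R$ and $N-1$ *side gaps*. If the inner families of $R$ are erased, each column lies in a single $E$-cell.

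LEMMA 4.1. *Merging the cells within each column over $R$ increases the average of $v$ by at least $\Gamma^*(R)$. Furthermore,*
$$\sum_{R\in\mathcal R_n}\Gamma^*(R)\ge\frac N3(n^3-n)-Cn^4\varepsilon. \tag{5}$$

*Proof.* See Appendix A.4. ■

For a staggered encoder, suppose the erasures merge the gaps into groups of sizes $n_1,n_2,\dots$. Then $\sum_j(n_j-1)=e$, and (4) gives
$$V_E=\frac N3\Big(1+\frac1M\sum_j(n_j^3-n_j)\Big). \tag{6}$$

### 4.2. Average MSE

THEOREM 4.2. *For each $N\ge2$ there is a $\delta>0$ such that, for $1\le e\le\delta M$, every encoder satisfies*
$$\binom Me^{-1}\sum_{|E|=e}\mathrm{MSE}_E\ \ge\ \frac{\sigma^2}{r^2}\left(1+\frac{6e(M+1)}{(M-e+1)(M-e+2)}\right). \tag{7}$$
*Equality holds if and only if the encoder is staggered.*

*Proof.* See Appendix A.5. ■

For one erasure and large $M$, the bound is $(1+6/M)\sigma^2/r^2$. This is the counterpart, for unrestricted decoders, of [7, Theorem 4.4]. Since (7) holds for every choice of offsets, it also holds for random offsets that are known to the decoder and independent of the erasures. This includes subtractive dither.

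The range of $e$ is best possible up to the value of $\delta$. For $r\le e\le M-N$ the staggered encoder has infinite average MSE, whereas a harmonic frame has finite average MSE by [7, Theorem 4.2].

### 4.3. Worst-Case MSE

Now the erasures are chosen with knowledge of the encoder.

THEOREM 4.3. *For each $N\ge2$ there are $\delta,c>0$ such that every encoder satisfies the following.*

(a) *If $1\le e\le\delta M^{1/4}$, then*
$$\max_{|E|=e}\mathrm{MSE}_E\ge\frac{\sigma^2}{r^2}\Big(1+\frac{e(e+1)(e+2)}M\Big),$$
*with equality if and only if the encoder is staggered.*

(b) *If $\delta M^{1/4}\le e\le\delta M$, then*
$$\max_{|E|=e}\mathrm{MSE}_E\ge\frac{\sigma^2}{r^2}\Big(1+c\Big(\frac eM\Big)^{1/3}\Big).$$

*Proof.* (a) Put $n=e+1$. There are at most $M$ runs in $\mathcal R_n$. If the right side of (5) is positive, erase the inner families of a run with the largest $\Gamma^*$. Otherwise use $V_E\ge V_\emptyset$. In both cases,
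$$\max_{|E|=e}V_E\ge\frac N3\Big(1+\frac{n^3-n}M\Big)+\varepsilon\Big(1-\frac{Cn^4}M\Big).$$
For small $\delta$ the last term is at least $\varepsilon/2$. This proves the bound, and equality forces $\varepsilon=0$. Conversely, the function $m\mapsto m(m+1)(m+2)$ is superadditive, so (6) is largest for a single group of $e+1$ gaps. The staggered encoder therefore attains the bound.

(b) Let $c_1$ be a small constant. If $\varepsilon\ge c_1q^{1/3}$, the claim follows from $V_E\ge V_\emptyset$. Otherwise put
$$n=1+\min\{e,\lceil q^{-1/3}\rceil\},\qquad k=\lfloor e/(n-1)\rfloor\ge e/(2n).$$
Then $n\varepsilon\le3c_1$, so for small $c_1$ the sum in (5) is at least $n^3/8$.

Draw $k$ gaps independently and uniformly from all $M$. Whenever a drawn gap begins an $n$-run, erase the inner families of that run. At most $e$ families are erased. Retain a column over a drawn run if none of its $n+N-1$ gaps belongs to a run from another draw.

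For a given column, each other draw violates this condition with probability at most $(2n-1+(N-1)n)/M$. Since $kn\le2e$, the column is retained with probability at least $1-2(N+1)q\ge1/2$.

Retained columns have no cells in common, and each lies in one $E$-cell. Their contributions therefore add, and the expectation of $V_E-V_\emptyset$ is at least
$$\frac{k}{2M}\cdot\frac{n^3}{8}\ge\frac{qn^2}{32}.$$
The hypothesis $e\ge\delta M^{1/4}$ gives $e\ge\delta^{4/3}q^{-1/3}$, and hence $n\ge\delta^{4/3}q^{-1/3}$. So some outcome has $V_E-V_\emptyset\ge cq^{1/3}$. Enlarge its erasure set to size $e$. ■

### 4.4. A Design for Many Adversarial Erasures

The weakness of the staggered encoder is that adjacent thresholds stay adjacent throughout space. Tilting a family makes its position among the others vary with $x$, so that no choice of erasures can exploit it.

THEOREM 4.4. *Let $N\ge2$, let $r$ be an integer, and let $1\le e\le r/64$. There is an encoder with $M=rN$ vectors such that*
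$$\max_{|E|=e}\mathrm{MSE}_E\le\frac{\sigma^2}{r^2}\Big(1+110\Big(\frac er\Big)^{1/3}\Big).$$

*Proof.* Put $s=\lceil(er^2)^{1/3}\rceil$, so that $2e\le s\le2r(e/r)^{1/3}\le r/2$. For each vector $b_i$ of an orthonormal basis, use $r-s$ copies of $b_i$ with evenly spaced offsets, and $s$ further unit vectors close to $b_i$. Choose the $Ns$ further vectors so that, together with the basis, they are linearly independent over $\mathbb Q$. This can be done one vector at a time, because a spherical cap is uncountable when $N\ge2$.

The phases of the further vectors are then uniform, independent of each other, and independent of the phases of the basis. Each $\mathrm{MSE}_E$ is an integral over this fixed distribution. Let the further vectors tend to their basis vectors, keeping the rational independence. By dominated convergence, $\mathrm{MSE}_E$ tends to the MSE of a product quantizer. In each period of each axis, that quantizer has $r-s$ evenly spaced thresholds and $s$ independent uniform ones, before erasures.

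Consider one axis. The interval containing the source has length at most $\Delta/(r-s)$ unless one of its two neighboring evenly spaced thresholds is erased. That event has probability at most $2e/(r-s)\le4e/r$.

Independently of that event, $s'\ge s/2$ surviving uniform thresholds confine the source to an interval made of two of $s'+1$ uniform spacings. Its mean squared length is
$$\frac{6\Delta^2}{(s'+1)(s'+2)}\le\frac{24\Delta^2}{s^2},$$
as in [6]. The limiting MSE is therefore at most
$$\sigma^2\Big(\frac1{(r-s)^2}+\frac{96e}{rs^2}\Big)\le\frac{\sigma^2}{r^2}\Big(1+\frac{6s}r+\frac{96er}{s^2}\Big)\le\frac{\sigma^2}{r^2}\Big(1+108\Big(\frac er\Big)^{1/3}\Big).$$
There are finitely many sets $E$, so a sufficiently small tilt proves the theorem. ■

This matches Theorem 4.3(b) up to a constant. By (6), it also beats the staggered encoder whenever $(110N)^{3/8}r^{1/4}\le e\le r/64$. Hence the exponent $1/4$ in Theorem 4.3(a) cannot be increased.

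## 5. CONCLUDING COMMENTS

With linear reconstruction and the noise model, all tight frames of unit vectors perform alike under one erasure. With the best decoder and large integer redundancy, only the staggered design is optimal. It stays optimal on average for a number of erasures proportional to $M$, but in the worst case only up to order $M^{1/4}$.

The constant $\delta(N)$ comes from a compactness argument, and we have not estimated it. In particular, we do not know whether the staggered design is optimal on average for every $e<r$. The leading constant in the cube-root law is also open. Finally, all the results compare encoders with the same step and number of coefficients, for a flat source. They do not cover coarse quantization of a source with a known density.

## APPENDIX

### A.1. Proof of Theorem 2.1

We use induction on $N$, starting with a point, for which $J=0$. Let $K_0$ have distinct outer unit facet normals $n_1,\dots,n_m$. For $b\in\mathbb R^m$, put
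$$d_j(x)=b_j-\langle n_j,x\rangle,\qquad K=K(b)=\{x:d_j(x)\ge0\text{ for all }j\}.$$
We consider only those $b$ for which $K$ has nonempty interior.

Let $z$ be the centroid of $K$, and define
$$F_j=K\cap\{d_j=0\},\qquad f_j=\frac{\operatorname{vol}_{N-1}F_j}{\operatorname{vol}K},\qquad c_j=d_j(z),\qquad s=\sum_jf_j.$$
Decomposing $K$ into cones with apex $z$ gives $\sum_jf_jc_j=N$. Set
$$h(x)=\|x-z\|^2+\sum_j\ell(d_j(x)),\qquad \Psi(b)=\mathbb E_Kh.$$
Then $\Psi(b)\ge J(K(b))$, with equality for the vector $b^0$ that describes $K_0$.

*Existence of a minimizer.* Let $\psi\ge0$ be continuously differentiable, with $\psi(t)\to\infty$ as $t\to-\infty$. We claim that $\Psi+\psi(\log\operatorname{vol}K)$ attains its minimum.

Translate so that $z=0$. If $p\in K$ has the largest norm, then $p+(K-p)/4$ lies outside the open ball of radius $\|p\|/2$ about the origin. Thus
$$v(K)\ge4^{-N-1}\|p\|^2. \tag{A.1}$$
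Along a minimizing sequence, the polytopes therefore lie in a ball of fixed radius $\rho$. Their volumes are bounded below, by the growth of $\psi$. Replacing $b_j$ by $\min\{b_j,\rho+1\}$ changes neither $K$ nor $\Psi$. A subsequence now converges to a minimizer.

*Conditions at a minimizer.* Put $\mu=\psi'(\log\operatorname{vol}K)$. Since the normals are distinct, the integral of a continuous function over $F_j$ varies continuously with $b_j$, even when $F_j$ is not a facet. We may therefore differentiate in $b_j$. The motion of $z$ contributes nothing, since $z$ minimizes the mean squared distance. We obtain
$$4\,\mathbb E_K(1-d_j)_+=f_j\big(\mathbb E_{F_j}h-\Psi+\mu\big), \tag{A.2}$$
where the right side is zero if $f_j=0$.

Replacing $b$ by $\lambda b$ dilates $K$ and all the distances by $\lambda$. Differentiating at $\lambda=1$ gives
$$2v(K)+\mu N=4\sum_j\mathbb E_K\big[d_j(1-d_j)_+\big].$$
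Adding $4\sum_j\mathbb E_K(1-d_j)_+^2$ to both sides yields
$$2\Psi+\mu N=4\sum_j\mathbb E_K(1-d_j)_+. \tag{A.3}$$

Suppose $f_j>0$. The facets of $F_j$ lie in distinct hyperplanes $\{d_i=0\}$ with $i\ne j$. The distance to such a hyperplane, measured within the hyperplane of $F_j$, is at least $d_i$, and $\ell$ is nonincreasing. Also, $z$ is at distance $c_j$ from the hyperplane of $F_j$, and $\ell(0)=2$. By induction,
$$\mathbb E_{F_j}h\ge J(F_j)+c_j^2+2\ge N+2c_j+(c_j-1)^2. \tag{A.4}$$
Sum (A.2) over $j$, and use (A.3), (A.4), and $\sum_jf_jc_j=N$. The result is
$$(\Psi-N)(2+s)\ge\mu(s-N)+\sum_jf_j(c_j-1)^2. \tag{A.5}$$

*The inequality.* Take $\psi(t)=\alpha\log(1+\exp(-t))$ with $\alpha>0$. Then $-\alpha<\mu<0$, so the right side of (A.5) is at least $-\alpha s$. Hence $\Psi\ge N-\alpha$ at the minimizer. Comparing with $b^0$ gives
$$J(K_0)+\alpha\log(1+1/\operatorname{vol}K_0)\ge N-\alpha.$$
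Let $\alpha\to0$.

*Equality.* A cube of side 2 has $J=N/3+2N/3=N$. Conversely, suppose $J(K_0)=N$. Then $b^0$ minimizes $\Psi$, so the calculation above applies with $\mu=0$. It forces $c_j=1$ and equality throughout (A.4), for every $j$.

For $N=1$, this says that $K_0$ has length 2. For $N\ge2$, induction shows that every facet is a cube of side 2. Equality in the comparison of distances shows that adjacent facets are perpendicular.

Place a facet $F$ in $\{x_N=0\}$, with $K_0$ above it. Its neighbors are the cubes $G\times[0,2]$, where $G$ runs over the facets of $F$. The other facet through $G\times\{2\}$ lies in $\{x_N=2\}$. Hence $K_0=F\times[0,2]$. ■

### A.2. Proof of Lemma 2.2

We first show that $J(K_0)\le N+1/2$ implies a lower bound on $t_0=\log\operatorname{vol}K_0$. In Appendix A.1, take
$$\psi(t)=\alpha\log(1+\exp(-t))+(t-t_0)_+^2,$$
with $0<\alpha\le0.1$ so small that $\psi(t_0)\le0.1$. At the minimizer, $\Psi+\psi\le N+0.6$ and $\Psi\ge N$. Therefore $\log\operatorname{vol}K\le t_0+1$.

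We also have $\mu\ge-0.1$ and $\sum_jf_j(c_j-1)^2\ge s-2N$. If $s\ge N$, then (A.5) gives $0.6(2+s)\ge0.9s-2N$. In every case, $s\le11N$. The isoperimetric inequality gives $s\ge(\operatorname{vol}K)^{-1/N}$, so
$$t_0\ge-N\log(11N)-1.$$

Now let $J(K_n)\to N$, with centroids at the origin. For large $n$ the volumes are bounded below, and the diameters are bounded above by (A.1). Shrinking $K_n$ about a point of a facet shows that each facet contributes at least a fixed positive amount to $J(K_n)$. So the number of facets is bounded.

Pass to a subsequence with a constant number $m$ of facets, whose half-spaces converge. The polytopes converge to the intersection $K$ of the limiting half-spaces, which has nonempty interior. Every limiting hyperplane touches $K$, and
$$N=v(K)+\sum_{j=1}^m\mathbb E_K\ell(d_j)\ge J(K)\ge N.$$
Thus $K$ is a cube of side 2. Every term of the sum is positive, so no limiting hyperplane is redundant or repeated. Hence $m=2N$. ■

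### A.3. Proof of Theorem 3.2

Let $Z_0\subset Z$ be the union of the cells with $D\ge\kappa$. By (2), its density is at most $\varepsilon/\kappa$. Since $\mathbb E_Kw\le N+D(K)$, we have
$$\operatorname{av}(w1_{Z_0})\le C\varepsilon. \tag{A.6}$$

We will use the following observation.

(∗) If a cell with $D<\kappa$ lies in a slab of a regular gap, then the two walls of that slab carry a pair of its opposite facets.

Indeed, by (ii) the cell is within $1/8+2\eta<1/2$ of each wall, so (iii) and (i) apply.

*Irregular gaps.* Let $g$ be the gap just above family $k$. Let $\Lambda_g$ be the set of points that lie above a hyperplane $H$ of that family, at distance less than $1/4$ from it. It has density $1/(4\Delta)$. Since $\ell(1/4)>1$,
$$\sum_g1_{\Lambda_g}\le w. \tag{A.7}$$

Suppose $g$ is irregular and $x\in\Lambda_g\setminus Z_0$. By (iii), $H$ has multiplicity one and carries a facet of the cell of $x$. Let $H'$ carry the opposite facet. If $H'$ were parallel to $H$, then $g$ would be regular by (i). So $H'$ belongs to a family $l$ not parallel to family $k$, and
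$$|\operatorname{dist}(x,H)+\operatorname{dist}(x,H')-2|\le\eta.$$
Given $u_k$, this confines $u_l$ to a set of measure at most $4\eta/\Delta$. These two phases are independent and uniform. Summing over $l$, such points make up a fraction at most $4\eta M/\Delta=2N\eta<1/2$ of $\Lambda_g$.

Thus $\Lambda_g\cap Z_0$ has density at least $1/(8\Delta)$ for every irregular $g$. By (A.6) and (A.7), there are at most $CM\varepsilon$ irregular gaps.

*Bad cells.* A bad cell with $D<\kappa$ has a facet that is not parallel to its opposite. By (∗), that facet lies on a wall of an irregular gap. By (i), the whole cell is within distance 3 of that wall. Each irregular gap therefore accounts for density at most $12/\Delta$. Hence $Z$ has density at most $C\varepsilon$. As in (A.6), it follows that $\operatorname{av}(w1_Z)\le C\varepsilon$.

*The three sums.* Let $g$ be regular. By (∗), the good cells in $S_g$ are prisms reaching from one wall of a slab to the other. So $Z$ covers the fraction $\beta_g$ of $\Lambda_g$ as well. By (A.7), $\sum_g\beta_g/(4\Delta)\le C\varepsilon$. This is the first bound in (3).

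A good cell $K$ lies in the slabs of exactly $N$ regular gaps $g_1,\dots,g_N$. By (4),
$$D(K)\ge\sum_i\Big(\frac{|g_i|^2}{12}+\frac4{3|g_i|}-1\Big)=\sum_i\frac{t_{g_i}^2(|g_i|+4)}{12|g_i|}\ge\frac1{12}\sum_it_{g_i}^2.$$
Averaging gives $\sum_g(1-\beta_g)|g|t_g^2\le12\Delta\varepsilon$. Together with the first bound, this proves the second.

Finally, the slabs of the regular gaps cover every good cell $N$ times. Thus $\sum_g|g|/\Delta\ge N(1-C\varepsilon)$. Since $N\Delta=2M$ and there are at most $M$ regular gaps, the third bound follows. ■

### A.4. Proof of Lemma 4.1

Build the columns over $R$ one gap at a time. Suppose the tops of the partial columns cover a fraction $p$ of the area of the next family of hyperplanes. By (∗), the bottoms of the good cells in the next gap $g$ cover the fraction $1-\beta_g$. These sets overlap in a fraction at least $p-\beta_g$, and facets that overlap in positive area coincide. So the bases of the complete columns have area at least $(1-\sum_{g\in R}\beta_g)/\Delta$ per unit volume.

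By (4), merging a column of base area $A$ increases the integral of $v$ by at least $A(|R|^3-\sum_{g\in R}|g|^3)/12$. This proves the first assertion.

For the second, convexity gives $|R|^3\ge8n^3+12n^2\sum_{g\in R}t_g$. Also $|g|^3\le8+12t_g+7t_g^2$. Hence
$$12\Delta\,\Gamma(R)\ge8(n^3-n)+12(n^2-1)\sum_{g\in R}t_g-7\sum_{g\in R}t_g^2. \tag{A.8}$$
Set $t_g=0$ for irregular gaps, and sum the right side of (A.8) over all $M$ sequences of $n$ cyclically consecutive gaps. Each gap is counted $n$ times. By (3), the sum is at least $8M(n^3-n)-Cn^3M\varepsilon$.

At most $CnM\varepsilon$ of these sequences contain an irregular gap, and each contributes at most $Cn^3$. Removing them and using $M/\Delta=N/2$ gives
$$\sum_{R\in\mathcal R_n}\Gamma(R)\ge\frac N3(n^3-n)-Cn^4\varepsilon.$$
Finally, $0\le\Gamma(R)\le Cn^3/M$ and $\sum_R\sum_{g\in R}\beta_g\le CnM\varepsilon$. This gives (5). ■

### A.5. Proof of Theorem 4.2

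We may assume that $V_E$ is finite whenever $|E|=e$. Let $E$ be a uniformly random set of $e$ families, and write $\mathbf E$ for the expectation over $E$. Any $y$ given distinct families are all erased with probability at most $q^y$.

Call a run *active* if its inner families are erased and its end families survive. For $2\le n\le e+1$, an $n$-run is active with probability
$$P_n=\binom{M-n-1}{e-n+1}\Big/\binom Me\le q^{n-1}.$$
Longer runs are never active, and a gap lies in at most one active run.

For $x$ in a good cell with gaps $g_1,\dots,g_N$, put
$$G_E(x)=\frac1{12}\sum_{i=1}^N\ \sum_{R\ni g_i,\ R\text{ active}}\big(|R|^2-|g_i|^2\big).$$
Put $G_E=0$ on $Z$. An active run $R$ contributes
$$\sum_{g\in R}(1-\beta_g)\frac{|g|\,(|R|^2-|g|^2)}{12\Delta}\ge\Gamma^*(R)$$
to $\operatorname{av}G_E$. By (5), and since $\sum_{n\ge2}n^4q^{n-1}\le Cq$,
$$\mathbf E\operatorname{av}G_E\ge\frac N3\sum_{n=2}^{e+1}P_n(n^3-n)-Cq\varepsilon. \tag{A.9}$$
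We now show that the true increase in distortion is at least $G_E$, except near bad cells.

*Cells far from bad cells.* Call a good cell $K$ *$y$-deep* if every cell reachable from it by at most $Ny$ facet crossings is good. Adjacent good cells share their side hyperplanes. A $y$-deep cell is therefore the center of an array of $(2y+1)^N$ good parallelepipeds, cut out by consecutive hyperplanes of its $N$ classes.

If $K$ is good but not $y$-deep, then within distance $Cy$ of it there is a bad cell adjacent to a good one. By (ii) and (iii), that bad cell contains a half-ball of radius $1/2$ centered on the common facet. Thus, for each $x\in K$, the ball of radius $Cy$ about $x$ meets $Z$ in volume at least $c$. Averaging this volume over $x$ and using Theorem 3.2 gives
$$\text{density of good cells that are not $y$-deep}\ \le\ Cy^N\varepsilon\qquad(y\ge1). \tag{A.10}$$

*The reach of the erasures.* From a good cell $K$, list the hyperplanes of its classes outward in each of the $2N$ directions, starting with its own facets. Let $Y(K)$ be the largest $y\ge0$ such that, in some direction, the first $y$ hyperplanes are erased and the gaps between them are regular. Up to $e+1$ consecutive hyperplanes separated by regular gaps belong to distinct families. Hence
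$$Y(K)\le e,\qquad \Pr\{Y(K)\ge y\}\le2Nq^y. \tag{A.11}$$
An active run through a gap of $K$ has at most $2Y(K)$ inner families. So $G_E\le CY(K)^2$ on $K$.

Suppose $K$ is $Y(K)$-deep. In each direction, one of the first $Y(K)+1$ hyperplanes survives. The $E$-cell $B$ containing $K$ is then a parallelepiped made of good cells of the array. Each of its widths is an active run or a single gap with surviving ends. By (4),
$$v(B)-v(K_\emptyset(x))\ge G_E(x)\qquad\text{for almost every }x\in B.$$
Over any other $E$-cell $B$, the integral of $v(B)-v(K_\emptyset(x))$ is nonnegative.

Therefore $V_E-V_\emptyset$ is at least $\operatorname{av}G_E$ minus the contribution of the good cells $K$ that are not $Y(K)$-deep. By (A.10) and (A.11), the expectation of that contribution is at most
$$\sum_{y\ge1}Cy^2\cdot2Nq^y\cdot Cy^N\varepsilon\le Cq\varepsilon.$$
Combining this with (2) and (A.9) gives
$$\mathbf E\,V_E\ge\frac N3\Big(1+\sum_{n=2}^{e+1}P_n(n^3-n)\Big)+(1-Cq)\,\varepsilon. \tag{A.12}$$

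*Evaluation.* The identity $\sum_a\binom a3\binom{M-a}b=\binom{M+1}{b+4}$, with $a=n+1$ and $b=M-e-2$, gives
$$\sum_{n=2}^{e+1}P_n(n^3-n)=\frac{6\binom{M+1}{e-1}}{\binom Me}=\frac{6e(M+1)}{(M-e+1)(M-e+2)}.$$
Choose $\delta$ so that $Cq\le1/2$ in (A.12). This proves (7). Equality forces $\varepsilon=0$, so the encoder is staggered by Theorem 3.1. Conversely, a staggered encoder has $M$ runs of each length $n$, and taking expectations in (6) gives equality. ■
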